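# Sharp Tradeoffs for Large Scale Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

*This paper studies the time needed to reach an expected excess error $\varepsilon$ with a convex Lipschitz loss on a $d$-dimensional Euclidean ball, under the variance condition with exponent $\alpha\in[1/2,1]$. The estimation bound of Bottou and Bousquet is shown to hold without its logarithm for every approximate empirical minimizer. When the constants of the problem are known, a single-pass momentum algorithm attains the same rate. For linear models with $s\le d$ nonzero features per example, it takes $\mathcal O(sd/\varepsilon^{1/\alpha})$ exact real operations, with no logarithmic factor, smoothness assumption or condition number. When $\varepsilon$ is below a constant times $d^{-1/2}$ and the variance constant is not too small, a lower bound shows that the faster of this algorithm and stochastic gradient descent is minimax optimal up to an absolute constant.*

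## 1 Introduction

When examples are plentiful, the accuracy of a learning system is limited by its time budget. Bottou and Bousquet (2008, 2011) quantified this limit in two steps.

- They bound the excess error of an empirical minimizer, computed with tolerance $\rho$ from $n$ examples, by a multiple of $\rho+(\frac dn\log\frac nd)^\alpha$.
- They derive the time needed by four gradient algorithms to reach excess error $\varepsilon$. Their best batch algorithm is given the Hessian at the optimum and takes time $\mathcal O(d^2\varepsilon^{-1/\alpha}\log\frac1\varepsilon\log\log\frac1\varepsilon)$. Stochastic gradient descent (SGD) takes time $\mathcal O(d\nu\kappa^2/\varepsilon)$, where $\kappa$ is the condition number and $\nu$ measures gradient noise relative to curvature.

These times are asymptotic, and they require a smooth loss and a nonsingular Hessian. Averaging removes $\kappa$ from the leading term for SGD (Polyak and Juditsky, 1992). Finite sample refinements (e.g., Frostig et al., 2015; Chen et al., 2026) also rely on curvature assumptions.

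Another line of work avoids condition numbers by maintaining a matrix. MetaGrad attains $(d/n)^\alpha$ up to logarithms, under a variance condition on the linearized losses, and spends at least $d^2$ operations per example (Koolen et al., 2016). For exp-concave losses, where $\alpha=1$, Koren (2013) asked whether linear cost per example suffices. The best published times we know of are $d^3/\varepsilon$ up to logarithms (Wang et al., 2026; Bai et al., 2026).

This paper determines the optimal time up to a constant factor, for convex Lipschitz losses on a ball and in the parameter range of Corollary 7. Section 2 states the assumptions. Section 3 removes the logarithm from the estimation bound, then attains the resulting rate with an algorithm whose iterations cost as little as those of SGD. Section 4 proves the lower bounds and compares the algorithms.

## 2 Learning on a Time Budget

### 2.1 Setup

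The parameter $w$ belongs to the ball $W\subset\mathbb R^d$ of diameter $D$ centered at the origin. Examples $z=(x,y)$ are independent and identically distributed. The loss $f(w,z)$ is convex in $w$ and integrable in $z$. It has a measurable subgradient $g(w,z)$ whose Euclidean norm satisfies $|g(w,z)|\le L$ on $W$.

Let $E(w)=\mathbb E f(w,z)$ be the expected risk, $E_n$ its empirical counterpart, and $w^*$ a minimizer of $E$ on $W$. We write

$$\phi(w,z)=f(w,z)-f(w^*,z),\qquad \Delta(w)=E(w)-E(w^*).$$

As in Bottou and Bousquet (2011), the family of functions is fixed. The quantity $\mathbb E\Delta(w)$ is then the sum of their estimation and optimization errors. The letters $C$ and $c$ denote positive absolute constants whose values may vary.

### 2.2 The Variance Condition

Fast rates follow from the condition

$$\forall w\in W\qquad \mathbb E\,\phi(w,z)^2\le B\,\Delta(w)^{2-1/\alpha},\qquad \tfrac12\le\alpha\le1. \tag{1}$$

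This is condition (1.5) of Bottou and Bousquet (2011), with its constant $B>0$ made explicit.

For instance, an $a$-exp-concave loss satisfies $\mathbb Ee^{-a'\phi}\le1$ for $0<a'\le a$ (see Mehta, 2017). Take $a'=\min\{a,1/(LD)\}$ and use $e^{-t}\ge1-t+t^2/3$ on $[-1,1]$. This gives (1) with $\alpha=1$ and $B=3\max\{1/a,LD\}$.

### 2.3 Computing Time

We count exact real operations. Elementary functions, rounding and scalar random draws have unit cost.

In a linear model, $f(w,z)=\ell(\langle w,x\rangle,y)$, a subgradient of the scalar loss $\ell$ has unit cost, and $x$ is a list of at most $s$ nonzero entries. Dense data correspond to $s=d$. Our upper bounds also cover general convex losses, with $s=d$, provided that a subgradient costs $\mathcal O(d)$.

## 3 Non-Asymptotic Analysis

### 3.1 Estimation and Optimization Errors without the Logarithm

Rates without a logarithm are known for exp-concave losses with additional structure (Koren and Levy, 2015; Puchkin and Zhivotovskiy, 2023). The following result covers every exponent and every convex Lipschitz loss.

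**Theorem 1.** *Assume (1), and let $\rho,t\ge0$. With probability at least $1-e^{-t}$, every $w\in W$ such that $E_n(w)\le\min_WE_n+\rho$ satisfies*

$$\Delta(w)\le2\rho+C\left[\left(\frac{B(d+t)}n\right)^\alpha+\frac{LD(d+t)}n\right]. \tag{2}$$

Integrating over $t$ gives the same bound in expectation, with $d$ in place of $d+t$.

The proof chains averages over distributions, in the spirit of Audibert and Bousquet (2007). Its increments are gaps in Jensen's inequality. Their variances are small because they are nonnegative, as for the Bregman divergences used by Carmon et al. (2024).

*Proof.* Write $P$ and $P_n$ for the true and empirical means over $z$. Consider functions $X_i(z)$, indexed by a probability space, with $|X_i|\le1/\lambda$ and $PX_i^2\le v$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda n(P-P_n)X_i}\le e^{n\lambda^2v}$. Integrate over $i$, then apply the inequalities of Markov and Jensen. With probability at least $1-e^{-t'}$, every index distribution $\mu$ with density at most $e^A$ satisfies

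$$\int(P-P_n)X_i\,d\mu(i)\le\lambda v+\frac{A+t'}{\lambda n}. \tag{3}$$

Let $\varepsilon$ be the right side of (2). Put $K=\{w\in W:\Delta(w)\le\varepsilon\}$ and $v=B\varepsilon^{2-1/\alpha}+LD\varepsilon$. We omit $z$ from the notation. For $a_j=4^{-j}$, $j\ge1$, and $u,u'\in K$, define

$$J_j(u,u')=(1-a_j)\phi(u)+a_j\phi(u')-\phi\big((1-a_j)u+a_ju'\big).$$

Then $0\le J_j\le2a_jLD$ and $PJ_j\le\varepsilon$, so that $PJ_j^2\le2a_jv$.

Fix $w\in K$ and an integer $r\ge1$. Let $U_1,\dots,U_r$ be independent and uniform on $K$. Set $w_{r+1}=w$ and $w_j=(1-a_j)w_{j+1}+a_jU_j$. For $j\le r$, the point $w_j$ has density at most $4^{jd}$ relative to the uniform law on $K$. With $b_j=\prod_{1\le i<j}(1-a_i)\in[2/3,1]$, telescoping gives

$$b_{r+1}\phi(w)=\phi(w_1)-\sum_{j\le r}b_ja_j\phi(U_j)+\sum_{j\le r}b_jJ_j(w_{j+1},U_j). \tag{4}$$

Let $0<\lambda\le1/(LD)$. We apply (3) to the following families:

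- $\phi$ and $-\phi$, indexed uniformly by $K$, with $A=d\log4$ and $t'=t+2$;
- each $J_j$, indexed uniformly by $K^2$, with $2^j\lambda$ and $2a_jv$ in place of $\lambda$ and $v$, with $A=(j+1)d\log4$ and $t'=t+j+1$.

The failure probabilities sum to less than $e^{-t}$, and the events do not depend on $w$ or $r$.

Apply $P-P_n$ to (4) and average over the $U_j$. For $j<r$, the term $J_j$ contributes at most $Cj2^{-j}(\lambda v+(d+t)/(\lambda n))$. The term $J_r$ contributes at most $2a_rLD$. Letting $r\to\infty$, we obtain an absolute $C_1\ge1$ such that

$$\sup_{w\in K}(P-P_n)\phi(w)\le C_1\Big(\lambda v+\frac{d+t}{\lambda n}\Big).$$

Take $\lambda=\varepsilon/(4C_1v)$. The right side is at most $\varepsilon/2$ when $n\ge16C_1^2(d+t)(B\varepsilon^{-1/\alpha}+LD/\varepsilon)$. This holds if $C=32C_1^2$ in (2).

Finally, suppose $\Delta(w)>\varepsilon$. The segment $[w^*,w]$ contains a point $u$ with $\Delta(u)=\varepsilon$, and therefore $P_n\phi(u)\ge\varepsilon/2$. Convexity gives $P_n\phi(w)\ge\varepsilon/2>\rho$. Hence $w$ is not an approximate minimizer. ∎

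### 3.2 A Randomized Momentum Algorithm

#### *3.2.1 Description*

The algorithm has three parameters: an accuracy $\varepsilon\in(0,LD]$, a threshold $\tau\in(0,1/2]$, and a gain $k$ such that

$$0<k\le k_{\max}=\frac\tau L\max\Big\{1,\sqrt{\frac d{12m}}\Big\},\qquad m=\max\Big\{4,\,2\log\frac{LD}{\varepsilon\sqrt d}\Big\}. \tag{5}$$

In particular $kL\le\sqrt d/2$. Define $\sigma(u)=u-\theta(u)$, where $\theta=0$ if $kL\le\tau$, and otherwise

$$\theta(u)=\int_0^u\min\{1,e^{m(|v|/\tau-1)}\}\,dv .$$

In both cases $|\sigma(u)|\le\tau$ for $|u|\le kL$.

The state consists of $w\in W$ and a momentum $p\in\mathbb R^d$. Let $\Psi(p)=\sqrt{d^2+|p|^2}$, which satisfies $|\nabla\Psi|\le1$ and $0\preceq\nabla^2\Psi\preceq I/d$.

- A **flight** moves $w$ with velocity $\nabla\Psi(p)=p/\Psi(p)$. Whenever $w$ hits the boundary of $W$, the normal component of $p$ changes sign.
- A **kick** draws a fresh example and computes $g=g(w,z)$ and $u=k\langle g,\nabla\Psi(p)\rangle$. With probability $(1+\sigma(u))/2$, it replaces $p$ by $p-k\xi g$, where $\xi$ is an independent exponential variable of mean one.
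- A **stage at level $\beta$** sets $N=2\beta D/k$ and $\delta=1/(N+1)$. It draws a new momentum $p\sim\mathcal N(0,dI)$ and a length $M$ with $\mathbb P(M=j)=\delta(1-\delta)^j$, $j\ge0$. It performs one flight, then $M$ times a kick followed by a flight. Flight durations are independent and exponential with mean $\delta D$.

The algorithm starts from a uniform point of $W$ and runs stages at the levels

$$\beta_j=\frac d\varepsilon\Big(\frac{64}{65}\Big)^{J-j},\qquad j=0,\dots,J,$$

where $J\ge0$ is the least integer such that $\beta_0\le d/(LD)$. It returns the last $w$. To make the time bound deterministic, the length of stage $j$ is drawn conditionally on $M_j\le(N_j+1)(J-j+2)$.

Several ingredients are borrowed. Annealing for convex optimization was analyzed by Kalai and Vempala (2006). Piecewise deterministic samplers can preserve a Gibbs law while using one example at a time (Bouchard-Côté et al., 2018; Bierkens et al., 2019). The function $\Psi$ is the relativistic energy used by X. Lu et al. (2017). The kick probability resembles the self-balancing rule of Alweiss et al. (2021).

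#### *3.2.2 Cost of One Iteration*

Store the $d\times2$ matrix $[w\ p]$ as a product $\Theta S$, where $S$ is $2\times2$ with determinant one. Also store the Gram matrix of $w$ and $p$.

In a linear model, a kick computes $\langle w,x\rangle$ and $\langle p,x\rangle$, adds $g\,(0,-k\xi)S^{-1}$ to $\Theta$ if the jump occurs, and updates the Gram matrix. This costs $\mathcal O(s)$.

Straight motion adds a multiple of $p$ to $w$. A reflection adds a multiple of $w$ to $p$. Both multiply $S$ by a shear determined by the Gram matrix and the duration. In a ball, the Gram matrix is the same at all the impacts of a flight. Each reflection followed by a full chord therefore takes the same time and applies the same matrix $R$. This matrix has determinant one and trace $2-4\langle w,p\rangle^2/(|w|^2|p|^2)$, which we write as $2\cos\vartheta$. The formula

$$R^j=\frac{\sin j\vartheta}{\sin\vartheta}R-\frac{\sin(j-1)\vartheta}{\sin\vartheta}I,$$

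extended by continuity, gives a whole flight in $\mathcal O(1)$ operations. Starting and ending a stage costs $\mathcal O(d)$.

#### *3.2.3 Time to Reach a Given Excess Error*

Define

$$d_\varepsilon=\min\Big\{d,\ \sqrt{d\log\big(e+LD/(\varepsilon\sqrt d)\big)}\Big\}.$$

**Theorem 2.** *Let $0<\varepsilon\le LD$. With parameters chosen from the constants of the problem, the algorithm returns $w\in W$ with $\mathbb E\Delta(w)\le\varepsilon$ after one pass over at most $n$ examples, where $n$ is as follows.*

*(a) Under the variance condition (1),*

$$n\le C\left(\frac{Bd}{\varepsilon^{1/\alpha}}+\frac{LD\,d_\varepsilon}{\varepsilon}\right).$$

*(b) If instead the loss is nonnegative and $E(w^*)\le E^*$,*

$$n\le C\,\frac{LD\,d_\varepsilon\,(E^*+\varepsilon)}{\varepsilon^2}.$$

*The algorithm stores $\mathcal O(d)$ numbers and takes time $\mathcal O(sn+d\log(2+LD/\varepsilon))$. In case (a), the time is therefore $\mathcal O\big(sd\,(B\varepsilon^{-1/\alpha}+LD/\varepsilon)\big)$.*

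### 3.3 Convergence of the Algorithm

Both cases follow from a single condition. Put $\eta=k/(8D)$ and $\omega(t)=\min\{\eta t^2,\tau|t|\}$. We shall choose the parameters so that

$$\forall w\in W\qquad\mathbb E\,\omega(\phi(w,z))\le\tfrac14\big(\Delta(w)+\varepsilon\big). \tag{6}$$

For a density $\mu$ on $W$, define the free energy

$$\mathcal F_\beta(\mu)=\beta\,\mathbb E_\mu\Delta+\int\mu\log\mu+\log\operatorname{vol}K_\beta,\qquad K_\beta=\{w\in W:\Delta(w)\le d/\beta\}.$$

If each stage added $\mathcal O(d)$ to the free energy, the final bound would contain the number of stages, which is logarithmic. We show that each stage also contracts the free energy by a fixed factor.

The contraction uses a transport corrector, an idea introduced by J. Lu (2026) for the Langevin diffusion; see also Lu and Luo (2026) on the bouncy particle sampler. Here the gradients are stochastic and the loss is nonsmooth. The geometric stage length lets us work with one transport map per stage.

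#### *3.3.1 One Kick*

Let $b=k^2L^2/d$.

**Lemma 3.** *Fix $g,v\in\mathbb R^d$ with $|g|\le L$. Let $p$ have density $q$ and a finite first moment, and let $p'$ result from a kick with gradient $g$. Put $G(p)=\log q(p)+\Psi(p)+\langle p,v\rangle$ and $Y=k\langle g,v\rangle$. If $G(p)$ and $G(p')$ are integrable, then*

$$2\,\mathbb E[G(p')-G(p)]+\mathbb Eu\le-Y+\min\{Y^2,\tau|Y|\}+4be^{-m/2}.$$

*Proof.* The case $g=0$ is trivial. Otherwise, condition on the line parallel to $g$ that contains $p$. Write $p=p_0+tkg$, and let $q(t)$ now denote the conditional density of $t$. The function $\psi(t)=\Psi(p_0+tkg)$ satisfies $\psi'=u$ and $0\le\psi''\le b$.

Split $\psi=V+\zeta$ with $V'=\sigma(u)$ and $\zeta'=\theta(u)$. Put $\bar q=qe^V$ and $a=1+\sigma(u)$. The quantity to bound is the expectation of

$$\Big[a\log\frac{\bar q(t-\xi)}{\bar q(t)}-aY+\sigma(u)\Big]+\Big[a\big(\zeta(t-\xi)-\zeta(t)\big)+\theta(u)\Big]. \tag{7}$$

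The kick is designed around the identity

$$\int_0^\infty\big(1+V'(t+\xi)\big)e^{-V(t+\xi)-\xi}\,d\xi=e^{-V(t)},$$

whose integrand is an exact derivative. After a change of variables it gives

$$\mathbb E\Big[a\,\frac{\bar q(t-\xi)}{\bar q(t)}\Big]\le\int\bar q\,e^{-V}=1 .$$

Let $y$ be the projection of $Y$ on $[-\tau,\tau]$. Since $\log x\le e^{-y}x-1+y$, the first bracket of (7) has expectation at most

$$e^{-y}-1+(y-Y)\,\mathbb Ea\ \le\ -Y+y^2+\tau|Y-y|\ =\ -Y+\min\{Y^2,\tau|Y|\}.$$

The second bracket vanishes when $kL\le\tau$. Otherwise (5) gives $b\le\tau^2/(12m)$. Integrating twice by parts, the average of this bracket over $\xi$ equals

$$-\sigma(u)\theta(u)+a\int_0^\infty\zeta''(t-\xi)e^{-\xi}\,d\xi .$$

The function $\log\theta'$ is $(m/\tau)$-Lipschitz and $mb/\tau\le1/2$. Hence $\zeta''(t-\xi)\le b\,\theta'(u)e^{\xi/2}$, and the average is at most $-\sigma(u)\theta(u)+4b\,\theta'(u)$.

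If $|u|\le\tau/2$, this is at most $4be^{-m/2}$, because $\sigma\theta\ge0$. If $|u|>\tau/2$, then

$$|\sigma(u)|\ge\sigma(\tau/2)\ge\frac\tau2(1-e^{-m/2}),\qquad|\theta(u)|\ge\theta'(u)\int_0^{\tau/2}e^{-mx/\tau}dx=\frac\tau m(1-e^{-m/2})\,\theta'(u).$$

Since $m\ge4$, we get $\sigma\theta\ge\tau^2\theta'/(3m)\ge4b\theta'$, and the average is nonpositive. ∎

#### *3.3.2 One Stage*

We need three properties of the density $\gamma=e^{-\Psi}/Z$, where $Z=\int e^{-\Psi}$.

**Lemma 4.** *For every positive definite matrix $A$,*

$$\mathrm{KL}\big(\mathcal N(0,dI)\,\|\,\gamma\big)\le\sqrt2\,d,\qquad\mathbb E_\gamma e^{\Psi/2}\le(2e)^d,\qquad\mathbb E_\gamma\exp\Big(-\frac{p^\top Ap}{2\Psi(p)}\Big)\le\frac{11^d}{\sqrt{\det A}}.$$

*Proof.* We have $|p|\le\Psi\le d+|p|$, which gives the second bound by scaling.

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $Z\le d!\,(2\pi e/d)^{d/2}\le(2\pi ed)^{d/2}$. Thus $\log Z$ is at most the entropy of $\mathcal N(0,dI)$. Under this Gaussian law $\mathbb E\Psi\le\sqrt2d$, and the first bound follows.

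For the third bound, split the integral over the shells $jd\le\Psi<(j+1)d$. The unnormalized integral is at most

$$\sum_{j\ge1}e^{-jd}\frac{(2\pi(j+1)d)^{d/2}}{\sqrt{\det A}}\le\frac{2(2\pi d)^{d/2}}{\sqrt{\det A}}.$$

Integration over the cube $[-\sqrt d,\sqrt d]^d$ gives $Z\ge e^{-\sqrt2d}(2\sqrt d)^d$. Finally $2e^{\sqrt2}\sqrt{\pi/2}<11$. ∎

We also use the following theorem (Brenier, 1991; McCann, 1997; see Villani, 2003, theorems 2.12 and 4.8). Given a probability density $\mu$ on $W$ and a convex body $K$, there is a convex function $\Phi$ whose gradient maps $\mu$ to the uniform law on $K$. The density $A(w)$ of the absolutely continuous part of its Hessian satisfies

$$\det A(w)=\mu(w)\operatorname{vol}K\qquad\mu\text{-almost everywhere}. \tag{8}$$

Replacing $\Phi(w)$ by $\sup_{v\in K}(\langle w,v\rangle-\Phi^*(v))$, we may assume that $\Phi$ is finite on $\mathbb R^d$ with all its subgradients in $K$.

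**Lemma 5.** *Assume (5), (6) and $\beta\le d/\varepsilon$. Suppose that a stage with unconditioned length starts from a density $\mu$ of finite entropy. Then its output has a density $\mu'$ such that*

$$\tfrac{17}{16}\,\mathcal F_\beta(\mu')\le\mathcal F_\beta(\mu)+5d .$$

*Proof.* Let $q_0$ and $q$ be the initial and final densities of $(w,p)$. Let $q^+$ be the density obtained by applying one kick to $q$. Since $M$ is geometric, $q$ is obtained by applying one flight to the mixture

$$\tilde q=\delta q_0+(1-\delta)q^+ .$$

*Step 1: integrability.* For fixed $|p|$, a flight follows a billiard flow at constant speed. The flow therefore preserves Lebesgue measure on $W\times\mathbb R^d$. By convexity, a flight does not increase the integral of $\Lambda(x)=x\log_+x$ evaluated at the density.

A kick acts on densities as a positive linear operator $\mathcal K$ that preserves integrals and satisfies $\mathcal K1\le2$. For any density $h$, Jensen's inequality gives $\Lambda(\mathcal Kh)\le\frac12\mathcal K\Lambda(2h)$. A kick thus increases $\int\Lambda(h)$ by at most $\log2$. It increases $\mathbb E|p|$ by at most $kL$.

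Since $\mathbb EM<\infty$, both $q$ and $\tilde q$ have a finite first moment and a finite integral of $\Lambda$. The inequalities $q\log_-q\le q|p|+e^{-|p|}$ and $\tilde q\log_+q\le\Lambda(\tilde q)+q$ then show that $q|\log q|$ and $\tilde q\log_+q$ are integrable.

*Step 2: entropy during a flight.* The density $q$ is an exponentially weighted average of $\tilde q$ along the backward flow. Along almost every trajectory, it is therefore absolutely continuous with derivative $(\tilde q-q)/(\delta D)$.

Let $\Gamma(0)=0$, and let $\Gamma'$ be the logarithm truncated to $[-j,j]$. The flow leaves $\int\Gamma(q)$ unchanged, so $\int\Gamma'(q)(\tilde q-q)=0$. Letting $j\to\infty$ and using Step 1,

$$\mathbb E_q\log q=\mathbb E_{\tilde q}\log q. \tag{9}$$

In particular $\log q$ is integrable under $q_0$ and $q^+$.

*Step 3: the corrected energy.* Let $T:W\to K_\beta$ be a smooth map with a symmetric positive semidefinite Jacobian. Define

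$$G=\log q+\Psi(p)+\beta\Delta(w)+\frac{\langle p,w-T(w)\rangle}{8D},\qquad Q_T=\frac{p^\top\nabla T(w)\,p}{\Psi(p)}.$$

During a flight, $\Psi$ is constant. The risk has derivative $\langle\mathbb E_zg(w,z),\nabla\Psi(p)\rangle$ at almost every time, because $\mathbb E_zg$ is a subgradient of $\Delta$. Between reflections, $\langle p,w-T(w)\rangle$ has derivative $|p|^2/\Psi-Q_T\le\Psi-Q_T$. At a reflection with outer normal $\mathbf n$, it changes by $-2\langle p,\mathbf n\rangle\langle\mathbf n,w-T(w)\rangle\le0$.

The expected integral of a function along a flight of exponential duration equals the mean duration times its expected value at the endpoint. Together with (9) and $\beta D=Nk/2$, this gives

$$\mathbb E_qG-\mathbb E_{\tilde q}G\le\delta\Big(\frac N2\mathbb Eu+\frac18\mathbb E[\Psi-Q_T]\Big).$$

Here and below, unmarked expectations refer to $(w,p)\sim q$ and an independent example $z$. Substituting the definition of $\tilde q$ and dividing by $\delta$,

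$$\mathbb E_qG-\mathbb E_{q_0}G\le\frac N2\Big(2(\mathbb E_{q^+}G-\mathbb E_qG)+\mathbb Eu\Big)+\frac18\mathbb E[\Psi-Q_T].$$

Apply Lemma 3 conditionally on $(w,z)$. In this application $Y=\eta r$, with $r=\langle g(w,z),w-T(w)\rangle$. We have $N\eta/2=\beta/8$, and by (5),

$$2Nbe^{-m/2}\le4kL\,\frac{LD}\varepsilon\,e^{-m/2}\le2d.$$

Therefore

$$\mathbb E_qG-\mathbb E_{q_0}G\le-\frac\beta8\mathbb E[r-\omega(r)]+\frac18\mathbb E[\Psi-Q_T]+2d. \tag{10}$$

*Step 4: the risk.* Convexity gives $r\ge\phi(w,z)-\phi(T(w),z)$. The function $t-\omega(t)$ is nondecreasing because $\tau\le1/2$. The function $\sqrt\omega$ is even and subadditive, so $\omega(t-t')\le2\omega(t)+2\omega(t')$. Apply (6) at $w$ and at $T(w)$. Since $\Delta(T(w))$ and $\varepsilon$ are at most $d/\beta$,

$$\mathbb E[r-\omega(r)]\ge\frac12\mathbb E\Delta(w)-\frac{5d}{2\beta}.$$

Let $H_p=\mathbb E\,\mathrm{KL}(q(\cdot\mid w)\,\|\,\gamma)$. We bound the left side of (10) from below with three facts:

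- Gibbs' inequality gives $\mathbb E_{q_0}\log q\le\mathbb E_{q_0}\log q_0$.
- The last term of $G$ has mean zero under $q_0$, and is always at least $-\Psi/8$.
- By Lemma 4, the initial momentum has relative entropy at most $\sqrt2d$ with respect to $\gamma$.

The left side is thus at least $\mathcal F_\beta(\mu')+H_p-\mathcal F_\beta(\mu)-\sqrt2d-\frac18\mathbb E\Psi$. Hence

$$\mathcal F_\beta(\mu')+\frac\beta{16}\mathbb E\Delta+\frac18\mathbb EQ_T+H_p\le\mathcal F_\beta(\mu)+\frac14\mathbb E\Psi+\Big(\sqrt2+\frac5{16}+2\Big)d. \tag{11}$$

*Step 5: the entropy of $w$.* Take $\Phi$ and $A$ as in (8), for the density $\mu'$ and the body $K_\beta$. Let $T$ be the convolution of $\nabla\Phi$ with a standard mollifier. This map has values in $K_\beta$. Its Jacobian dominates the mollification of $A$, which converges to $A$ almost everywhere. By Fatou's lemma, (11) holds with $Q=p^\top A(w)p/\Psi$ in place of $Q_T$.

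Equation (8) gives $\mathbb E\log\det A=H_w$, where $H_w=\int\mu'\log\mu'+\log\operatorname{vol}K_\beta$. Apply the entropy inequality $\mathbb Eh\le\mathrm{KL}(\cdot\,\|\,\gamma)+\log\mathbb E_\gamma e^h$ conditionally on $w$, with $h=\Psi/2$ and with $h=-Q/2$. Lemma 4 yields

$$\mathbb E\Psi\le2H_p+2d\log(2e),\qquad\mathbb EQ\ge H_w-2H_p-2d\log11 .$$

Insert these bounds in (11), using $Q/8\ge Q/16$ and $\beta\mathbb E\Delta+H_w=\mathcal F_\beta(\mu')$. We obtain

$$\frac{17}{16}\mathcal F_\beta(\mu')+\frac38H_p\le\mathcal F_\beta(\mu)+\Big(\sqrt2+\frac5{16}+2+\frac{\log(2e)}2+\frac{\log11}8\Big)d .$$

The constant is less than $5$, and $H_p\ge0$. ∎

#### *3.3.3 Proof of Theorem 2*

Assume (5) and (6). By convexity, $\{\Delta\le td/\beta\}\subset w^*+t(K_\beta-w^*)$ for $t\ge1$. Therefore

$$\int_We^{-\beta\Delta/2}\le\operatorname{vol}K_\beta\int_0^\infty e^{-t}\big(1+(2t/d)^d\big)dt\le3^d\operatorname{vol}K_\beta .$$

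The entropy inequality then gives, for every density $\mu$,

$$\beta\,\mathbb E_\mu\Delta\le2\mathcal F_\beta(\mu)+3d. \tag{12}$$

For $\beta'=\frac{65}{64}\beta$ we have $K_{\beta'}\subset K_\beta$, so (12) implies $\mathcal F_{\beta'}(\mu)\le\frac{33}{32}\mathcal F_\beta(\mu)+\frac{3d}{64}$.

Consider first unconditioned stage lengths. Let $F_j$ be the free energy at level $\beta_j$ of the input of stage $j$. The uniform initialization gives $F_0\le\beta_0LD\le d$. Lemma 5 gives

$$F_{j+1}\le\frac{33}{34}(F_j+5d)+\frac{3d}{64}\le\frac{33}{34}F_j+5d .$$

Thus $F_j\le170d$, whatever the number of stages. The final output has free energy at most $165d$, and (12) gives $\mathbb E\Delta\le333\varepsilon$.

The bounds on the stage lengths all hold with probability at least $1-\sum_{i\ge2}e^{-i}>1/2$. Conditioning on them at most doubles $\mathbb E\Delta$. Since $\beta_0\ge\frac{64}{65}d/(LD)$ and $kL\le\sqrt d/2$, every $N_j$ is at least one. The number of examples is then at most

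$$\sum_{j=0}^J2N_j(J-j+2)\le CN_J=\frac{2CDd}{k\varepsilon}. \tag{13}$$

It remains to enforce (6).

- In case (a), take $\tau=1/2$ and $k=\min\{k_{\max},2D\varepsilon^{1/\alpha-1}/B\}$. Then $\mathbb E\omega(\phi)\le\frac14\varepsilon^{1/\alpha-1}\Delta^{2-1/\alpha}\le\frac14\max\{\Delta,\varepsilon\}$.
- In case (b), take $\tau=\varepsilon/(4\varepsilon+8E^*)$ and $k=k_{\max}$. Then $\mathbb E\omega(\phi)\le\tau\,\mathbb E|\phi|\le\tau(\Delta+2E^*)\le\frac14(\Delta+\varepsilon)$.

Insert these gains in (13), note that $d/k_{\max}\le CLd_\varepsilon/\tau$, and replace $\varepsilon$ by $\varepsilon/666$. The time and memory bounds follow from section 3.2.2 and $J=\mathcal O(\log(2+LD/\varepsilon))$. ∎

## 4 Optimality

### 4.1 Lower Bounds

An algorithm might save time by reading only part of each example. The first bound below therefore counts the individual feature values that are read, and leaves all other computation free.

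**Theorem 6.** *Let $\varepsilon\le cLD/\sqrt d$. Consider a possibly randomized algorithm that outputs $w\in W$.*

*(a) Let $1\le s\le d$ and $\varepsilon^{1/\alpha}\le cB$. Suppose that $\mathbb E\Delta(w)\le\varepsilon$ for every linear model that satisfies (1) and has at most $s$ nonzero features per example. Then the worst-case number of feature values read is at least*

$$c\,s\min\Big\{\frac{L^2D^2}{\varepsilon^2},\frac{Bd}{\varepsilon^{1/\alpha}}\Big\}.$$

*(b) Suppose that $\mathbb E\Delta(w)\le\varepsilon$ for every linear model with a nonnegative loss and $E(w^*)\le E^*$. Then the worst-case number of examples used is at least $c\min\{L^2D^2,\ LD\sqrt d\,(E^*+\varepsilon)\}/\varepsilon^2$.*

*Proof.* By scaling, we may take $L=1$ and $W$ the unit ball.

Both parts use Assouad's method. Let $h\in\{\pm1\}^{d'}$ be hidden. Suppose that the algorithm adaptively observes a bounded number of independent signs, at most $T$ on average. Each sign is attached to a coordinate $j$ and has mean $\lambda h_j$. Nothing else depends on $h$.

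Let $P_h$ be the law of the observations, and $P_{h,j}$ their law when coordinate $j$ is made unbiased. One sign has relative entropy at most $\lambda^2$ with respect to a fair sign. The chain rule gives $\sum_j\mathrm{KL}(P_h\|P_{h,j})\le\lambda^2T$. If $\lambda^2T\le d'/8$, Pinsker's inequality bounds the total variation distance, averaged over $j$, by $1/4$. The law $P_{h,j}$ does not depend on $h_j$. Averaging over $h$, we find some $h$ for which the expected fraction of coordinates with $h_jw_j\le0$ is at least $1/4$.

(a) Put $d'=s\lfloor d/s\rfloor\ge d/2$ and

$$\bar\varepsilon=9\varepsilon,\qquad v=\frac{B\bar\varepsilon^{\,2-1/\alpha}}{16},\qquad a^2=\min\{1,dv\},\qquad\lambda=\frac{\bar\varepsilon}a\sqrt{\frac{d'}s}.$$

For small $c$ we have $\bar\varepsilon^2\le\min\{1/d,v\}$, hence $\lambda^2s\le1$.

Split the first $d'$ coordinates into blocks of size $s$. An example is supported on a uniformly chosen block. Its entries there are $a/\sqrt s$ times independent signs with means $\lambda h_j$. Use the hinge loss with $y=1$, which equals $1-\langle w,x\rangle$ on $W$. Then $w^*=h/\sqrt{d'}$, $\mathbb Ex=\bar\varepsilon w^*$, and

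$$\Delta(w)=\bar\varepsilon\,(1-\langle w,w^*\rangle)\ge\frac{\bar\varepsilon}2|w-w^*|^2 .$$

Condition (1) holds because

$$\mathbb E\phi^2\le\frac{a^2}{d'}(1+\lambda^2s)|w-w^*|^2\le16v\min\{1,\Delta/\bar\varepsilon\}\le B\Delta^{2-1/\alpha}.$$

Suppose that at most $d'/(8\lambda^2)=sa^2/(8\bar\varepsilon^2)$ values are read. Then $\mathbb E|w-w^*|^2\ge1/4$ for some $h$, and $\mathbb E\Delta\ge\bar\varepsilon/8>\varepsilon$. Substituting the value of $a^2$ gives the bound.

(b) Put $d'=d$, $r=\min\{1,\sqrt d(E^*+5\varepsilon)\}$ and $\lambda=5\varepsilon\sqrt d/r\le1$. Use the loss $\max\{0,y-\langle w,x\rangle\}$. With probability $1-r$, the example is $(0,0)$. Otherwise $y=1/\sqrt d$, and $x$ is a uniformly chosen basis vector $e_j$ times a sign of mean $\lambda h_j$.

The risk is separable, with $w^*=h/\sqrt d$ and $E(w^*)=r(1-\lambda)/\sqrt d\le E^*$. Each coordinate with $h_jw_j\le0$ contributes at least $r\lambda/d^{3/2}=5\varepsilon/d$ to $\Delta$. A sample of size $n$ contains $nr$ signs on average. If $n\le d/(8r\lambda^2)=r/(200\varepsilon^2)$, then $\mathbb E\Delta\ge5\varepsilon/4$ for some $h$. ∎

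### 4.2 Comparison of the Algorithms

Projected SGD with constant gain $D/(L\sqrt n)$, stopped at a uniformly random step among $n$, has expected excess error at most $LD/\sqrt n$ (e.g., Nemirovski et al., 2009). Storing $w$ as a scalar times a vector makes its total time $\mathcal O(sn+d)$. Combining this with Theorems 2(a) and 6(a) gives the optimal time.

**Corollary 7.** *Let $\varepsilon\le cLD/\sqrt d$ and $B\ge LD\,\varepsilon^{1/\alpha-1}$. Over the linear models of section 2 that satisfy (1), the minimax time to reach expected excess error $\varepsilon$ is*

$$\Theta\left(s\,\min\Big\{\frac{L^2D^2}{\varepsilon^2},\ \frac{Bd}{\varepsilon^{1/\alpha}}\Big\}\right),$$

*with absolute implied constants.*

The condition on $B$ holds for all small $\varepsilon$ when $\alpha<1$. It reads $B\ge LD$ when $\alpha=1$.

**Table 1**: Time to reach excess error $\varepsilon$, with $L=D=B=1$. The first four rows are from Bottou and Bousquet (2011). *Legend*: "regular" marks an asymptotic result for a smooth loss with nonsingular Hessian; $\tilde{\mathcal O}$ hides logarithms.

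| Algorithm | Additional requirements | Time |
|---|---|---|
| Gradient descent | regular | $\mathcal O(d^2\kappa\,\varepsilon^{-1/\alpha}\log^2\frac1\varepsilon)$ |
| Second order gradient descent | regular, Hessian given | $\mathcal O(d^2\varepsilon^{-1/\alpha}\log\frac1\varepsilon\log\log\frac1\varepsilon)$ |
| SGD | regular | $\mathcal O(d\nu\kappa^2/\varepsilon)$ |
| Second order SGD | regular, Hessian given | $\mathcal O(d^2\nu/\varepsilon)$ |
| Online Newton methods | exp-concave | $\tilde{\mathcal O}(d^3/\varepsilon)$ |
| Projected SGD | none | $\mathcal O(s/\varepsilon^2+d)$ |
| **Theorem 2(a)** | none | $\mathcal O(sd\,\varepsilon^{-1/\alpha})$ |
| **Theorem 6(a)** | $\varepsilon\le c/\sqrt d$ | $\Omega(s\min\{\varepsilon^{-2},d\,\varepsilon^{-1/\alpha}\})$ |

These results have four consequences.

- *Optimization costs no more than reading the data.* In the range of Corollary 7, the total time is within a constant factor of the number of feature values that any algorithm must read in the worst case.
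- *Exp-concave losses need no matrix.* On a ball, Theorem 2(a) gives the rate $\mathcal O(d/n)$ at linear cost per example. This is the guarantee requested by Koren (2013), without the logarithmic factors that his question allows.
- *The exponent $\alpha$ matters for every algorithm.* On a fixed regular problem, the asymptotic SGD bound can be smaller than ours. When $\alpha<1$, however, no bound of order $1/\varepsilon$ holds uniformly under (1).
- *The realizable case is cheaper.* With $E^*=0$, the algorithm uses $\mathcal O(LD\,d_\varepsilon/\varepsilon)$ examples. For $\varepsilon\le cLD/\sqrt d$, this is optimal up to the square root of a logarithm. The $\sqrt d$ dependence itself is known from online small-loss bounds (Sakaue, 2026), and Zhou (2026) attains it for online inverse optimization with $\mathcal O(d^2)$ operations per round. Theorem 2(b) needs only $\mathcal O(s)$ operations per example.

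## 5 Conclusion

For convex Lipschitz losses on a ball, neither the estimation rate under the variance condition nor the time needed to attain it requires a logarithmic factor or a condition number. In the range of Corollary 7, this solves the estimation–optimization tradeoff up to absolute constants.

The algorithm must be given the constants of the problem. Its guarantee holds in expectation and in exact arithmetic, and the numerical constants of the proof are large. We have not evaluated it experimentally. Adapting to unknown $B$ and $\alpha$ at constant cost remains open, as does the gap between $d_\varepsilon$ and $\sqrt d$ for small losses.
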